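\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AM}{\mathsf{AM}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Prod}{\mathsf{Prod}}
\DeclareMathOperator{\re}{Re}

\title{Nested Anderson Mixing Is Nearly Optimal\\ for Every Spectrum under Sampling Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a noiseless linear problem, Anderson mixing reproduces GMRES, so it attains the best Krylov rate without knowing the spectrum. We prove a stochastic counterpart of this fact. To a matrix $A$ and a noise level $\tau$ we associate the value $\gamma$ at the origin of the largest subharmonic minorant of $\frac12\log(1+\sigma_{\min}(A-zI)^2/\tau^2)$. In high dimension, no algorithm can guarantee a relative error below a constant times $e^{-N\gamma}$ after $N$ samples. Conversely, Anderson mixing preconditioned recursively by itself halves the error every $\kappa^{o(1)}/\gamma$ samples, where $\kappa$ is a condition number that includes the noise level. The method uses only the range of the singular values, and the result covers all nonsingular symmetric or monotone matrices, including indefinite and nonnormal ones. For positive definite matrices, a GMRES rate that tolerates relative perturbations of the eigenvalues therefore survives noise at an additive cost. Other GMRES rates can be lost almost entirely. We also improve the best known complexity of nonconvex stochastic optimization when the Hessian spectrum has large gaps.
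\end{abstract}

\section{Introduction}

Many tasks in statistics and machine learning ask for a zero of a map $r$ that can only be sampled. The main example is $r=-\nabla f$ for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\E_\xi[F(x;\xi)].
\end{equation}
Near a solution, such a task is described by the linear model
\begin{equation}\label{eq:linear}
r(x)=b-Ax=A(x_*-x).
\end{equation}
Each call to a stochastic first-order oracle ($\mathcal{SFO}$) returns an unbiased estimate of $r(x)$ with variance at most $\sigma^2+\tau^2\|x-x_*\|^2$. The second term arises when the matrix itself is sampled.

Suppose that $A$ is symmetric with spectrum in $[\mu,L]$, $\mu>0$, and that $\sigma=0$. Accelerated stochastic gradient methods then halve the error every $O(\sqrt{L/\mu}+\tau^2/\mu^2)$ calls \cite{aybat}. This bound ignores how the eigenvalues are distributed. Krylov methods exploit that distribution. However, the usual analysis of their inexact versions \cite{simoncini} asks for matrix--vector products of accuracy at least $\mu$, so the iteration count is multiplied by $\tau^2/\mu^2$.

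Anderson mixing (AM) \cite{anderson} is essentially equivalent to GMRES \cite{saadschultz} on \eqref{eq:linear} when there is no noise \cite{walker}. Wei, Bao and Liu \cite{wei} introduced Stochastic Anderson Mixing (SAM) for \eqref{eq:problem} and proved that it has the same order of complexity as stochastic gradient descent (SGD). They attributed its better practical performance to the connection with GMRES. Their theorems cannot exhibit this advantage, because they restrict each step to length at most $\|r_k\|/L$. Under that restriction, $\Omega(L/\mu)$ steps can be necessary even when $A$ has two eigenvalues and there is no noise.

This leaves a basic question. How much of the acceleration of GMRES can survive sampling noise, and can Anderson mixing deliver it without being told the spectrum? We answer both parts up to a subpolynomial factor. Our contributions are the following.
\begin{enumerate}
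\item We define a rate $\gamma(A,\tau)$ by an obstacle problem in the complex plane. We prove that it limits the dimension-free convergence of every algorithm, deterministic or randomized. (See Theorem~\ref{thm:lower}.)
\item We propose Nested Stochastic Anderson Mixing (NSAM), which applies the preconditioned mixing of \cite{wei} recursively and uses no damping. This one method attains the rate $\gamma$, up to a factor $\kappa^{o(1)}$, for every nonsingular symmetric or monotone matrix. (See Theorem~\ref{thm:upper} and Corollary~\ref{cor:opt}.)
\item We estimate $\gamma$ for positive definite matrices. The Krylov cost and the statistical cost add when the former tolerates relative perturbations of the eigenvalues. Without that condition, noise of size $\mu$ can raise the cost from $O(\log^2(L/\mu))$ to nearly $\sqrt{L/\mu}$. (See Proposition~\ref{prop:rate}.)
\item For nonconvex problems with Lipschitz Hessian, we replace the factor $\sqrt L$ in the best known bound \cite{patitucci} by one that depends only subpolynomially on the gaps in the Hessian spectrum. (See Theorem~\ref{thm:nonconvex}.)
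\end{enumerate}

\section{Methodology}

\subsection{Anderson Mixing}
Given iterates $x_0,\dots,x_k$ with residuals $r_0,\dots,r_k$, let $X_k$ and $R_k$ have the columns $x_{i+1}-x_i$ and $r_{i+1}-r_i$ for $0\le i<k$. The projection step of AM is
\begin{equation}\label{eq:proj}
\Gamma_k\in\arg\min_\Gamma\|r_k-R_k\Gamma\|,\qquad \bar x_k=x_k-X_k\Gamma_k,\qquad \bar r_k=r_k-R_k\Gamma_k .
\end{equation}
Thus $\bar r_k$ is the shortest vector in the affine hull of $r_0,\dots,r_k$. The preconditioned mixing step is $x_{k+1}=\bar x_k+M^{-1}\bar r_k$. Wei et al.\ \cite{wei} observed that another optimizer can play the role of $M^{-1}$. We let AM itself play that role.

\subsection{Nested Stochastic Anderson Mixing}\label{sec:nsam}
Let the singular values of $A$ lie in $[\mu,L]$, and suppose that $\re v^*Av\ge0$ for all $v\in\C^d$. If $A$ is symmetric and indefinite, we arrange this by running the method on $(\mathrm iA,\mathrm ib)$ and keeping the real part of the output. Taking the real part does not increase the residual. Define
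\begin{equation}\label{eq:kappa}
\kappa=16+\frac{\max\{L,\tau\}}{\min\{\mu,\tau\}},\qquad B=\exp\sqrt{\log\kappa\,\log\log\kappa},\qquad \ell=\lceil C_1\log\kappa\rceil ,
\end{equation}
where $C_1$ is a sufficiently large absolute constant. Note that $4\le B\le\kappa$ and $B=\kappa^{o(1)}$. The matrix is accessed through a routine $\Prod(v,n)$ with batch size $n$, which is required to satisfy
\begin{equation}\label{eq:prod}
\|\Prod(v,n)-Av\|\le \tau\|v\|/\sqrt n .
\end{equation}
Algorithm~\ref{alg:nsam} states the method. It has two ingredients.

\begin{algorithm}[tb]
\caption{Nested Stochastic Anderson Mixing (NSAM)}\label{alg:nsam}
\textbf{Input}: right-hand side $b$, integer budget $N$. The counters $t_1,\dots,t_J$ start at $0$.\\
\textbf{Output}: $\AM_0(b)$. The run is aborted if a counter exceeds $N$.
\begin{algorithmic}[1]
\STATE \textbf{function} $\AM_j(b)$
\STATE \quad \textbf{if} $j=J$ \textbf{then return} $b/\lambda_J$
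\STATE \quad $k=0$, \ $x_0=\bar x_0=0$, \ $r_0=\bar r_0=b$
\STATE \quad \textbf{while} $\|\bar r_k\|>\|b\|/4$ \textbf{do}
\STATE \qquad $y_k=\Solve_{j+1}(\bar r_k)$
\STATE \qquad $x_{k+1}=\bar x_k+y_k$, \ $r_{k+1}=(\lambda_{j+1}-\lambda_j)y_k$
\STATE \qquad $k\leftarrow k+1$, and compute $\bar x_k,\bar r_k$ by \eqref{eq:proj}
\STATE \quad \textbf{return} $\bar x_k$
\STATE \textbf{function} $\Solve_j(b)$
\STATE \quad $t_j\leftarrow t_j+1$, \ $n=\lceil N/t_j\rceil$, \ $y=0$
\STATE \quad \textbf{repeat} $\ell$ \textbf{times}: \ $y\leftarrow y+\AM_j\big(b-\Prod(y,n)-\lambda_jy\big)$
\STATE \quad \textbf{return} $y$
\end{algorithmic}
\end{algorithm}

\paragraph{Shifted preconditioning.}
Let $\lambda_0=0$ and $\lambda_j=\mu B^j$ for $1\le j\le J$, where $J$ is the first index with $\lambda_J\ge2L$. Write $A_j=A+\lambda_jI$. Level $j$ solves a system with matrix $A_j$ by AM, using level $j+1$ as its preconditioner. If $y_k=A_{j+1}^{-1}\bar r_k$, the new residual $\bar r_k-A_jy_k$ equals $(\lambda_{j+1}-\lambda_j)y_k$, which explains Line~6.

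\paragraph{Harmonic batch sizes.}
The accuracy needed at each level depends on the unknown spectrum. The analysis shows that a level which is visited often can tolerate more noise. We therefore give the $t$-th visit to each level the batch size $\lceil N/t\rceil$. The batch sizes in any run then sum to at most $J\ell N(2+\log N)$.

\subsection{Sampled products and restarts}\label{sec:restart}
Suppose that $\|r(x)\|\le\epsilon_0$ at the starting point, and put $\epsilon_i=(3/4)^i\epsilon_0$. Stage $i$ begins at a point $x$ with $\|r(x)\|\le\epsilon_i$.

\textbf{Sampled products.} For real $v\ne0$, the routine $\Prod(v,n)$ is a median of means of the secant quotients $(r(x;\xi)-r(x+hv;\xi'))/h$, where $h\|v\|=\sigma/\tau+\epsilon_i/\mu$. As in SAM, the two samples are independent. A complex vector is split into its real and imaginary parts.

\textbf{Restarts.} Stage $i$ computes an estimate $\hat r$ of $r(x)$ with error at most $\epsilon_i/16$. It runs Algorithm~\ref{alg:nsam} on $\hat r$ with $N=1,2,4,\dots$ until the output $y$ satisfies
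\begin{equation}\label{eq:test}
\|y\|\le2\|\hat r\|/\mu,\qquad \big\|\hat r-\Prod\big(y,\lceil(32\tau/\mu)^2\rceil\big)\big\|\le\tfrac9{16}\|\hat r\| .
\end{equation}
This test refers to the original real system. The stage then replaces $x$ by $x+y$.

\begin{remark}
When \eqref{eq:prod} holds and $N$ is large enough, no loop takes more than $16B^2$ steps (Lemma~\ref{lem:core}). Aborting longer loops keeps the memory at $O(JB^2)=\kappa^{o(1)}$ vectors.
\end{remark}

\section{Theory}

All proofs are in the Appendix. Norms are Euclidean, and $C$ denotes an absolute constant that may change from line to line. We use two assumptions on \eqref{eq:linear}.

\begin{assumption}\label{as:matrix}
The singular values of $A\in\R^{d\times d}$ lie in $[\mu,L]$ with $\mu>0$. Either $A$ is symmetric, or $A$ is monotone, meaning that $v^{\mathrm T}Av\ge0$ for all $v$. The algorithm knows which case holds.
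\end{assumption}

\begin{assumption}\label{as:noise}
Each $\mathcal{SFO}$-call draws an independent sample $\xi$ and returns $r(x;\xi)$. We have $\E\, r(x;\xi)=r(x)$ and $\E\|r(x;\xi)-r(x)\|^2\le\sigma^2+\tau^2\|x-x_*\|^2$, where $\sigma\ge0$ and $\tau>0$.
\end{assumption}

Assumption~\ref{as:matrix} covers every nonsingular Hessian. It also covers every nonexpansive affine map with a unique fixed point.

\begin{definition}
For $z\in\C$ let $s(z)=\sigma_{\min}(A-zI)$ and $Q(z)=\frac12\log\big(1+s(z)^2/\tau^2\big)$. Define
\[
\gamma=\gamma(A,\tau)=\sup\{u(0):\ u\text{ is subharmonic on }\C\text{ and }u\le Q\}.
\]
\end{definition}

For symmetric $A$, the number $s(z)$ is the distance from $z$ to the spectrum. The rate $\gamma$ is unchanged by multiplying $A$ by $\mathrm i$, by orthogonal similarity, and by passing to a direct sum of copies of $A$.

\subsection{Convergence and complexity}

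\begin{theorem}\label{thm:lower}
Let $A$ be any real nonsingular matrix, $\tau>0$ and $N\ge1$. There is a distribution over finite-sum problems of the form \eqref{eq:linear} with the following properties. The matrix is orthogonally similar to a direct sum of copies of $A$, Assumption~\ref{as:noise} holds with $\sigma=0$, and $\|x_*\|=1$. The output $\hat x$ of any deterministic or randomized algorithm making $N$ $\mathcal{SFO}$-calls satisfies
\[
\|\hat x-x_*\|\ge0.8\,e^{-N\gamma(A,\tau)}\quad\text{with probability at least }0.9 .
\]
If $A$ is symmetric, every sample $r(\cdot\,;\xi)$ is the negative gradient of a quadratic.
\end{theorem}

The exponent cannot be improved in general. For $A=I$ the function $Q$ is itself subharmonic, so $e^{-2\gamma}=\tau^2/(1+\tau^2)$. SGD with stepsize $1/(1+\tau^2)$ contracts the mean squared error by this factor. We now give the upper bound.

\begin{theorem}\label{thm:upper}
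Suppose that Assumptions~\ref{as:matrix} and \ref{as:noise} hold. Let $0<\epsilon<\epsilon_0$, $\delta\in(0,1)$ and $S=\lceil\log_{4/3}(\epsilon_0/\epsilon)\rceil$. With probability at least $1-\delta$, restarted NSAM finds $x$ with $\|r(x)\|\le\epsilon$ in $S$ stages, and the number of $\mathcal{SFO}$-calls is
\[
O\left(\left[B^{C}\Big(\frac1{\gamma(A,\tau)}+\frac{\tau^2}{\mu^2}\Big)S+\frac{\sigma^2}{\epsilon^2}\right]\log\frac{\kappa S}{\delta}\right).
\]
\end{theorem}

The term $\sigma^2/\epsilon^2$ is already needed to estimate $b$ when $A=I$. If $\mu\ge\sigma_{\min}(A)/2$, then $\gamma\le Q(0)\le2\mu^2/\tau^2$, so the term $\tau^2/\mu^2$ is absorbed by $1/\gamma$. Applying Theorem~\ref{thm:upper} with $\epsilon_0=L$ and residual target $\mu\epsilon$ gives our main conclusion.

\begin{corollary}\label{cor:opt}
Let $A$ satisfy Assumption~\ref{as:matrix} with $\mu\ge\sigma_{\min}(A)/2$, and let $\epsilon\le0.1$. Consider all problems whose matrix is orthogonally similar to a direct sum of copies of $A$, with $\|x_*\|\le1$ and with Assumption~\ref{as:noise} holding for $\sigma=0$. To find $x_*$ within distance $\epsilon$ with probability $2/3$ on this class, every algorithm needs at least $\gamma^{-1}\log(0.8/\epsilon)$ calls. Restarted NSAM needs at most
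\[
\kappa^{o(1)}\,\gamma^{-1}\log(1/\epsilon)\log\log(1/\epsilon).
\]
\end{corollary}

The lower bound allows algorithms designed for the particular matrix $A$. NSAM receives only $\mu$, $L$, $\tau$ and the case of Assumption~\ref{as:matrix}.

\subsection{Relationship with GMRES}
The next result describes which noiseless rates survive.

\begin{proposition}\label{prop:rate}
(a) Let $A$ be symmetric with spectrum $\Lambda\subset[\mu,L]$, $\mu>0$, and let $0<\vartheta\le1/2$. Let $K_\vartheta$ be the least degree of a polynomial with $p(0)=1$ and $|p|\le1/2$ on $\Lambda_\vartheta=\bigcup_{\lambda\in\Lambda}[(1-\vartheta)\lambda,(1+\vartheta)\lambda]$. Then
\[
1/\gamma\le 9K_\vartheta+108\,\tau^2/(\vartheta\mu)^2 .
\]
(b) For every $\alpha<1/2$ there is a constant $C_\alpha$ with the following property. For all $L\ge3$, some symmetric $A$ with at most $C_\alpha\log^2L$ eigenvalues, all in $[1,L]$, has $1/\gamma(A,1)\ge L^\alpha/C_\alpha$.
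\end{proposition}

For example, suppose that $\Lambda$ lies in $q$ ordered bands $[\mu_i,L_i]\subset[\mu,L]$. Products of Chebyshev polynomials give the familiar estimate (cf.\ \cite{kelner})
\begin{equation}\label{eq:bands}
K_{1/2}\le C^q\log^{q-1}(3L/\mu)\prod_{i=1}^q\sqrt{L_i/\mu_i}.
\end{equation}
Up to a factor $\kappa^{o(1)}$, NSAM pays this amount plus $\tau^2/\mu^2$, without knowing the bands. In (b), exact GMRES terminates in $O(\log^2L)$ steps and $\tau^2/\mu^2=1$. Yet every algorithm needs nearly $\sqrt L$ samples in high dimension.

\subsection{Nonconvex stochastic optimization}

\begin{assumption}\label{as:nonconvex}
We have $f(x_0)-\inf f\le D_f$, and $\nabla^2f$ is $\rho$-Lipschitz. For every $x$, the spectrum of $\nabla^2f(x)$ lies in $[-L_0,L_0]\cup\bigcup_{i=1}^q[\mu_i,L_i]$, where $0<L_0\le\mu_1\le L_1\le\dots\le\mu_q\le L_q=L$. The $\mathcal{SFO}$ returns unbiased gradients from independent samples, with variance at most $\sigma^2$.
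\end{assumption}

\begin{theorem}\label{thm:nonconvex}
Suppose that Assumption~\ref{as:nonconvex} holds with $q$ fixed, and let $\Pi=\prod_{i=1}^q\sqrt{L_i/\mu_i}$. There is a factor $\chi\ge1$, depending only on $q$ and $L/L_0$, with $\chi=(L/L_0)^{o(1)}$ as $L/L_0\to\infty$, such that the following holds. If $\epsilon\le\min\{L_0^2/(\rho\chi),(\rho D_f^2)^{1/3}\}$, a method whose steps are computed by NSAM finds $x$ with $\|\nabla f(x)\|\le\epsilon$, with probability at least $2/3$, using
\[
\tilde O\left(\chi\,\Pi\,\frac{D_fL_0^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{D_f\rho^{1/2}\sigma^2}{\epsilon^{7/2}}\right)
\]
$\mathcal{SFO}$-calls. Here $\tilde O$ hides logarithms of the parameters and does not depend on $d$.
\end{theorem}

The bound of \cite{patitucci} has $L^{1/2}$ in place of $\chi\Pi L_0^{1/2}$. For one stiff band of bounded relative width, as produced by a well-conditioned quadratic penalty, the first term improves by a factor $(L/L_0)^{1/2-o(1)}$, up to logarithms. The stiff subspace may have any dimension and may rotate with $x$. With the present meaning of $\epsilon$, the bound of \cite{wei}, which does not assume a Lipschitz Hessian, is $O(\epsilon^{-4})$.

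\section{Related work}

Toth et al.\ \cite{toth} give local error bounds for AM with inaccurate evaluations. Qu, Bian and Chen \cite{qu} combine AM with stochastic extragradient steps. Neither work gives rates that adapt to the spectrum. Kelner et al.\ \cite{kelner} use a recursion over scales for banded spectra. Their deterministic method attains a bound of the form \eqref{eq:bands}, and their stochastic least-squares method uses $d\prod_i\tilde O((L_i/\mu_i)^2)$ samples under moment conditions. Pasechnyuk-Vilensky and Tak\'a\v c \cite{takac} find the least noise-sensitive realizations of a fixed Chebyshev polynomial.

Noiseless Krylov rates are governed by Green's functions \cite{driscoll}; see \cite{derezinski,chen} for recent matrix--vector lower bounds. Our $\gamma$ is a value of a weighted extremal function in the sense of \cite{saff}. Greenbaum \cite{greenbaum} showed that rounding errors act like a smearing of the eigenvalues. Musco, Musco and Sidford \cite{musco} showed that smearing a geometric spectrum forces polynomial degree $\Omega((L/\mu)^{1/5})$, and Proposition~\ref{prop:rate}(b) adapts their example.

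Algorithm~\ref{alg:nsam} belongs to the family of flexible and nested Krylov methods \cite{saad,eshof}. Batch sizes that depend on the level also appear in nested variance reduction \cite{snvrg}, and long secant steps were used against noise in \cite{shi}. In the proofs, the backward error viewpoint comes from \cite{simoncini}, the conditioning of residual bases from \cite{jiranek}, and the rotation argument from \cite{chewi}. The outer loop of Theorem~\ref{thm:nonconvex} is the online-to-nonconvex conversion of \cite{cutkosky}. The deterministic results \cite{liu,adil} exploit decaying spectra or low dimension, which is a different source of acceleration from ours.

\section{Conclusion}

We have identified a single quantity that determines, up to a subpolynomial factor, how fast a sampled symmetric or monotone linear system can be solved in high dimension. Nested Anderson mixing attains this speed without knowing the spectrum, and it yields a faster method for nonconvex problems with spectral gaps.

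The results have limits. The factor $B^C$ is larger than polylogarithmic, and we have not tested the method numerically. The hard instances have dimension exponential in $N$, so eigenvalues of low multiplicity may allow faster methods. We do not prove a lower bound matching Theorem~\ref{thm:nonconvex}.

\appendix
\section{Proofs}

We use standard properties of subharmonic functions \cite{ransford} and the following three facts. Area measure on $\C$ is written $d^2w$.
\begin{itemize}
\item[(F1)] \emph{Median of means} \cite{hsu}. Let $\delta\le1/2$. From $O(n\log(1/\delta))$ independent copies of a random vector $Y$ with $\E\|Y-\E Y\|^2\le V$, one can compute a point within $\sqrt{V/n}$ of $\E Y$ with probability at least $1-\delta$.
\item[(F2)] \emph{The Ohsawa--Takegoshi theorem on $\C$} \cite{ot}. There is an absolute constant $C_0$ with the following property. If $\psi$ is subharmonic on $\C$ and $\psi(1)>-\infty$, then some entire function $p$ satisfies $p(1)=1$ and $\int_\C|p|^2e^{-\psi}(1+|w-1|^2)^{-2}\,d^2w\le C_0e^{-\psi(1)}$.
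\item[(F3)] In a half-disc of radius $R$, the harmonic measure of the arc, at distance $t$ from the center of the diameter, is at most $4t/(\pi R)$. This is the harmonic Schwarz lemma after odd reflection.
\end{itemize}

\subsection{The lower bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Step 1: a hard measure.} On complex polynomials of degree at most $N$, define the norm $\|p\|_Q=\sup_z|p(z)|e^{-NQ(z)}$. It is finite because $s(z)\ge|z|-\|A\|$. For $p\ne0$, the function $N^{-1}\log(|p|/\|p\|_Q)$ is subharmonic and at most $Q$. Hence $|p(0)|\le e^{N\gamma}\|p\|_Q$.

By compactness of the unit sphere, there is a finite set $Z\subset\C$ with $\max_Z|p|e^{-NQ}\ge0.9\|p\|_Q$ for all $p$. The Hahn--Banach theorem gives coefficients $a_z$ with $p(0)=\sum_{z\in Z}a_zp(z)e^{-NQ(z)}$ and $\sum|a_z|\le e^{N\gamma}/0.9$. Discard the points with $a_z=0$ and put $\pi_z=|a_z|/\sum_{z'}|a_{z'}|$. By the Cauchy--Schwarz inequality,
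\begin{equation}\label{eq:hard}
\sum_{z\in Z}\pi_z|p(z)|^2e^{-2NQ(z)}\ge0.81\,e^{-2N\gamma}|p(0)|^2 .
\end{equation}

\emph{Step 2: a hard problem for span methods.} For each $z\in Z$, choose a unit vector $\phi_z\in\C^d$, a matrix $E_z$ and a complex number $c_z$ with
\[
\|E_z\|\le1,\qquad|c_z|=s(z),\qquad(A+c_zE_z)\phi_z=z\phi_z .
\]
In general, take $\phi_z$ with $\|(A-z)\phi_z\|=s(z)$ and set $c_zE_z=-(A-z)\phi_z\phi_z^*$. For symmetric $A$, take instead $E_z=I$, $c_z=z-\lambda$ and $A\phi_z=\lambda\phi_z$, where $\lambda$ is an eigenvalue nearest to $z$.

Let $n=10N^2$. Let $\mathcal H$ be the real Hilbert space of functions $h:Z\times\{\pm1\}^n\to\C^d$ with $\|h\|^2=\sum_z\pi_z\E_\omega\|h(z,\omega)\|^2$, where $\omega$ is uniform. A sample $\xi=(i,\varsigma)$ is uniform on $\{1,\dots,n\}\times\{\pm1\}$. Define
\[
(A_\xi h)(z,\omega)=(A+\tau\varsigma\omega_iE_z)h(z,\omega),\qquad h_*(z,\omega)=\phi_z .
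\]
Then $\|h_*\|=1$, the mean $\E A_\xi$ is a direct sum of copies of $A$, and $\|A_\xi-\E A_\xi\|\le\tau$. Each $A_\xi$ is symmetric if $A$ is.

Given samples $\xi_t=(i_t,\varsigma_t)$, let $\mathcal K_t$ be the real span of the vectors $A_{\xi_{t_k}}\cdots A_{\xi_{t_1}}h_*$ with $k\ge1$ and $t_1<\dots<t_k\le t$. Thus $\mathcal K_0=\{0\}$, and $h\in\mathcal K_{t-1}$ implies $A_{\xi_t}(h_*-h)\in\mathcal K_t$.

With probability at least $0.95$, the indices $i_1,\dots,i_N$ are distinct. In that case every $h\in\mathcal K_N$ has an expansion
\[
(h_*-h)(z,\omega)=\sum_{\mathcal T\subseteq\{1,\dots,N\}}h_{\mathcal T}(z)\prod_{t\in\mathcal T}\omega_{i_t}.
\]
Substitute the complex values $\omega_{i_t}=\varsigma_tc_z/\tau$ in this polynomial. Every factor $A_{\xi_t}$ becomes $A+c_zE_z$. The result is therefore $p(z)\phi_z$, where $p(0)=1$, $\deg p\le N$, and the polynomial $p$ is the same for all $z$. The Cauchy--Schwarz inequality and Parseval's identity give
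\[
|p(z)|^2\le\big(1+s(z)^2/\tau^2\big)^N\sum_{\mathcal T}\|h_{\mathcal T}(z)\|^2=e^{2NQ(z)}\,\E_\omega\|(h_*-h)(z,\omega)\|^2 .
\]
By \eqref{eq:hard}, $\operatorname{dist}(h_*,\mathcal K_N)\ge0.9e^{-N\gamma}$.

\emph{Step 3: arbitrary algorithms.} Let $U$ be a Haar orthogonal map on $\mathcal H\otimes\R^{n'}$, with $n'$ large. The problem is
\[
x_*=U(h_*\otimes e_1),\qquad r(x;\xi)=U(A_\xi\otimes I)U^{\mathrm T}(x_*-x).
\]
It has all the stated structural properties. Condition on the samples and on the random seed of the algorithm, and regard the output as query $N+1$. We generate $U$ as the algorithm runs.

Let $\zeta_1,\dots,\zeta_{N+1}$ be independent standard Gaussian vectors in $\mathcal H\otimes\R^{n'}$, viewed as matrices with rows in $\R^{n'}$. Let $W_t$ be the span of the rows of $\zeta_1,\dots,\zeta_t$. Put $\mathcal S_t=\mathcal K_t\otimes e_1+\mathcal H\otimes W_t$, with $\mathcal K_{N+1}=\mathcal K_N$.

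Suppose that $U$ is defined on $\mathcal S_{t-1}$ and that this determines the query $x_t$. Choose a unit vector $v\perp U\mathcal S_{t-1}$ with $x_t\in U\mathcal S_{t-1}+\R v$. Declare $U^{\mathrm T}v$ to be the normalized projection of $\zeta_t$ onto $\mathcal S_{t-1}^\perp$. Then extend $U$ to $\mathcal S_t$ by a uniformly random isometry. We have
\[
U^{\mathrm T}x_t\in\mathcal S_{t-1}+\R\zeta_t\subseteq\mathcal K_{t-1}\otimes e_1+\mathcal H\otimes W_t .
\]
For $t\le N$, the answer $r(x_t;\xi_t)$ therefore lies in $U\mathcal S_t$ and is determined, so the construction continues. At the end, extend $U$ uniformly to the whole space. Each step draws a preimage or an image from its conditional law under Haar measure. By backward induction, at every step the final $U$ is conditionally uniform among the extensions of the current partial map. Hence $U$ is Haar distributed and independent of the samples and the seed.

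Let $P$ project onto $W_{N+1}^\perp$. Then $(I\otimes P)U^{\mathrm T}(x_*-\hat x)=(h_*-h)\otimes Pe_1$ for some $h\in\mathcal K_N$. Also $\E\|e_1-Pe_1\|^2\le(N+1)\dim\mathcal H/n'$, so for large $n'$ we have $\|Pe_1\|\ge0.9$ with probability at least $0.95$. With Step~2, this gives $\|\hat x-x_*\|\ge0.81e^{-N\gamma}$ with probability at least $0.9$.
\end{proof}

\subsection{Convergence of NSAM}

Here $A$ is as in Section~\ref{sec:nsam}, so $s(z)\ge\max\{-\re z,\ \mu-|z|\}$. For $0\le j<J$ define
\[
h_j=\lambda_{j+1}-\lambda_j,\qquad G_j=h_jA_{j+1}^{-1},\qquad a=1/(8B^2).
\]
For $\lambda\ge0$ we have $\|(A+\lambda)v\|^2\ge(\mu^2+\lambda^2)\|v\|^2$. Hence $\|G_0\|\le(1+B^{-2})^{-1/2}$, and $\|G_j\|\le1-1/B$ for $j\ge1$. In both cases $\|G_j\|\le1-2a$.

\begin{lemma}\label{lem:solve}
Let $j\ge1$, $0<\theta\le1$ and $2^{-\ell}\le\theta/2$. Consider a call $\Solve_j(b)$ with $\tau/\sqrt n\le\theta\lambda_j/12$ in which \eqref{eq:prod} holds. Suppose that each of its calls satisfies $\|\hat r-A_j\AM_j(\hat r)\|\le\|\hat r\|/2$. Then the output satisfies $\|b-A_jy\|\le\theta\|b\|$.
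\end{lemma}

\begin{proof}
Let $e=\|b-A_jy\|$, and suppose that $e\le\|b\|$, as holds initially. Then $\|y\|\le2\|b\|/\lambda_j$, so the product has error at most $\theta\|b\|/6$. The next value of $e$ is at most $\frac12(e+\theta\|b\|/6)+\theta\|b\|/6=e/2+\theta\|b\|/4\le\|b\|$. After $\ell$ rounds, $e\le(2^{-\ell}+\theta/2)\|b\|$.
\end{proof}

The next lemma shows that AM with inexact mixing is exact GMRES for a nearby matrix.

\begin{lemma}\label{lem:am}
Let $j<J$ and $0<\eta\le a$. Suppose that $\AM_j(b)$ has completed $m\ge1$ steps, and that $\|\bar r_k-A_{j+1}y_k\|\le(a\eta/12)\|\bar r_k\|$ for $k<m$. Then $\|\bar r_m\|\le(1-a)^m\|b\|$ and $\|b-A_j\bar x_m-\bar r_m\|\le\|b\|/4$. Moreover, some $\tilde G$ with $\|\tilde G-G_j\|\le\eta/4$ satisfies
\begin{equation}\label{eq:gmres}
\|\bar r_m\|=\min\{\|p(\tilde G)b\|:\ p(1)=1,\ \deg p\le m\}.
\end{equation}
\end{lemma}

\begin{proof}
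Since $r_{k+1}=G_jA_{j+1}y_k$, we have $\|\bar r_{k+1}\|\le\|r_{k+1}\|\le(1-a)\|\bar r_k\|$. This proves the first claim. As $\|\bar r_{m-1}\|>\|b\|/4$, it also gives $m\le2/a$.

By minimality, $\bar r_k\perp\bar r_i-\bar r_k$ for $i\le k$. Hence the vectors $\bar r_0-\bar r_1,\dots,\bar r_{m-2}-\bar r_{m-1},\bar r_{m-1}$ are mutually orthogonal. The one that begins with $\bar r_k$ has norm at least $\sqrt a\,\|\bar r_k\|$. Let $V$ have the columns $\bar r_k/\|\bar r_k\|$, $k<m$. After division by $\|\bar r_k\|$, the orthogonal vectors are the columns of $VT$, where $T$ is bidiagonal with unit diagonal and $\|T\|\le2$. It follows that $\sigma_{\min}(V)\ge\sqrt a/2$.

Define a matrix $E$ by $E\bar r_k=\bar r_k-A_{j+1}y_k$ for $k<m$, and $E=0$ on the orthogonal complement of these vectors. Then
\[
\|E\|\le\frac{a\eta}{12}\cdot\sqrt m\cdot\frac2{\sqrt a}\le\frac\eta4 .
\]
Put $\tilde G=G_j(I-E)$. Then $\|\tilde G-G_j\|\le\eta/4$, $\|\tilde G\|\le1-a$ and $r_{k+1}=\tilde G\bar r_k$. By induction, $\bar r_k$ lies in the span of $b,\tilde Gb,\dots,\tilde G^kb$. Being independent, $\bar r_0,\dots,\bar r_{m-1}$ span the Krylov space $\mathcal V=\operatorname{span}\{b,\dots,\tilde G^{m-1}b\}$.

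The affine hull of the pairs $(x_k,r_k)$, $k\le m$, is $(0,b)+\operatorname{span}\{(y_k,-(I-\tilde G)\bar r_k):k<m\}$. Its residual part is $b+(I-\tilde G)\mathcal V$, which proves \eqref{eq:gmres}. We can also write $\bar x_m=\sum c_ky_k$ and $\bar r_m=b-(I-\tilde G)v$, where $v=\sum c_k\bar r_k$. Since $\bar r_m\perp b-\bar r_m$, we have $\|v\|\le\|b-\bar r_m\|/a\le\|b\|/a$. Finally, $A_jy_k=(I-E-\tilde G)\bar r_k$ gives $b-A_j\bar x_m-\bar r_m=Ev$, whose norm is at most $\|b\|/4$.
\end{proof}

The main step bounds the work at level $j$ by the growth of one subharmonic function between two consecutive scales. These ratios will telescope.

\begin{lemma}\label{lem:poly}
Let $u$ be subharmonic on $\C$ with $0\le u\le s^2/(2\tau^2)$ and $u(0)>0$. Put $M_j=\max_{|z|\le3\lambda_j}u(z)$. Let $j<J$ and $\eta=\min\{a,\ \tau\sqrt{M_j}/(70\lambda_{j+1})\}$. Then there is a polynomial $p$ with
\[
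p(1)=1,\qquad\deg p\le C\log(1/\eta)\,M_{j+1}/M_j,
\]
such that $\|p(\tilde G)\|\le1/4$ whenever $\|\tilde G-G_j\|\le\eta/4$.
\end{lemma}

\begin{proof}
\emph{Step 1: moving the maximum to the shift.} We construct a subharmonic $v\ge0$ with
\begin{equation}\label{eq:v}
v(-\lambda_j)\ge M_j/72,\qquad v\le M_{j+1}\ \text{ on }|z|\le3\lambda_{j+1}.
\end{equation}
For $j=0$ take $v=u$. For $j\ge1$ write $\lambda=\lambda_j$, and let $z'=-6\lambda-\bar z$ be the reflection in the line $\re z=-3\lambda$. Define $\tilde u(z)=\max\{u(z),u(z')\}$ to the left of this line, and $\tilde u=u$ elsewhere. This function is upper semicontinuous, and it is subharmonic off the line. On the line it equals its minorant $u$, so the submean inequality holds there too. Since $|z'|\le|z|$ to the left of the line, $\tilde u\le M_{j+1}$ on $|z|\le3\lambda_{j+1}$. Reflecting a point where $M_j$ is attained shows that $\tilde u\ge M_j$ somewhere in $|z+6\lambda|\le3\lambda$.

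Let $v$ be the Poisson modification of $\tilde u$ in the disc $|z+6\lambda|<5.5\lambda$. This disc lies in $|z|\le3\lambda_{j+1}$ because $B\ge4$, so the upper bound in \eqref{eq:v} persists. Harnack's inequality gives
\[
M_j\le\tfrac{8.5}{2.5}\,v(-6\lambda)\le\tfrac{8.5}{2.5}\cdot\tfrac{10.5}{0.5}\,v(-\lambda)\le72\,v(-\lambda).
\]
Note also that $v=u$ on $\re z\ge-\lambda_j/2$.

\emph{Step 2: changing variables.} Let $z(w)=h_j/w-\lambda_{j+1}$. Then $z(1)=-\lambda_j$, and $|z(w)|\le3\lambda_{j+1}$ for $|w|\ge1/2$. Define
\[
\varphi(w)=\max\{v(z(w))+2M_{j+1}\log|w|,\ 0\}\quad\text{for }|w|>1/2,
\]
and $\varphi(w)=0$ otherwise. By \eqref{eq:v}, $\varphi$ vanishes on $|w|\le e^{-1/2}$, so it is subharmonic on $\C$. It satisfies $\varphi(1)\ge M_j/72$ and $\varphi(w)\le M_{j+1}(1+2\log^+|w|)$.

Let $\Sigma=\{w:\sigma_{\min}(w-G_j)\le\eta\}$, which lies in the unit disc. We claim that $\varphi\le M_j/144$ on $\Sigma$. Take $w\in\Sigma$ with $|w|>1/2$, put $z=z(w)$, and choose a unit vector $y$ with $\|(w-G_j)y\|\le\eta$. The vector $x=A_{j+1}^{-1}y$ satisfies $\|x\|=\|G_jy\|/h_j\ge1/(4h_j)$ and $w(A-z)x=(w-G_j)y$. Therefore $s(z)\le8\eta\lambda_{j+1}$. For $j\ge1$ this gives $-\re z\le s(z)\le\lambda_j/B$. Thus $v(z)=u(z)$ for every $j$, and
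\[
\varphi(w)\le u(z)\le32\eta^2\lambda_{j+1}^2/\tau^2\le M_j/144 .
\]

\emph{Step 3: the polynomial.} Apply (F2) to $\psi=2\nu\varphi$, with $\nu>0$ to be chosen. For large $|w|$, the weight in (F2) is at least a positive constant times $|w|^{-4\nu M_{j+1}-4}$. Parseval's identity on circles then shows that $p$ is a polynomial of degree less than $2\nu M_{j+1}+1$. On $\Sigma$ we have $(1+|w-1|^2)^2\le25$, so
\[
\int_\Sigma|p|^2\,d^2w\le25C_0\,e^{-\nu M_j/72}.
\]
Let $\Theta(w)=\min\{1,(2-2\sigma_{\min}(w-G_j)/\eta)_+\}$. This Lipschitz function is supported in $\Sigma$, equals $1$ near the spectrum of $\tilde G$, and has $|\bar\partial\Theta|\le1/\eta$. On the support of $\bar\partial\Theta$ we have $\|(w-\tilde G)^{-1}\|\le4/\eta$. The Cauchy--Pompeiu formula gives
\[
p(\tilde G)=-\frac1\pi\int_\Sigma\bar\partial\Theta(w)\,p(w)\,(w-\tilde G)^{-1}\,d^2w .
\]
By the Cauchy--Schwarz inequality, $\|p(\tilde G)\|\le C\eta^{-2}e^{-\nu M_j/144}$. Choose $\nu=C\log(1/\eta)/M_j$ with $C$ large.
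\end{proof}

\begin{lemma}\label{lem:core}
There is a number $N_*\le\min\{B^C(1/\gamma+\tau^2/\mu^2),\ \kappa^C\}$ with the following property. If $N\ge N_*$ and all products satisfy \eqref{eq:prod}, then Algorithm~\ref{alg:nsam} is not aborted and returns $y$ with $\|b-Ay\|\le\|b\|/2$. No call of $\AM_j$ takes more than $16B^2$ steps.
\end{lemma}

\begin{proof}
\emph{Choice of $u$.} Take a subharmonic $u_1\le Q$ with $u_1(0)\ge\gamma/2$. Let $u_2$ be the Poisson modification of $(-\re z-\mu/8)_+$ in $|z|<\mu/2$. Then $u_2(0)\ge\mu/(2\pi)-\mu/16\ge\mu/11$. Inside that disc $u_2\le3\mu/8$ and $s\ge\mu/2$. Hence $u_2\le(s-\mu/8)_+\le2s^2/\mu$ everywhere. Put
\[
u=\max\{u_1,cu_2\},\qquad c=\min\{\mu/(4\tau^2),\ 1/(3\lambda_J)\}.
\]
This function satisfies the hypotheses of Lemma~\ref{lem:poly}. Since $\lambda_J\le2BL$, we have
\[
M_0=u(0)\ge\max\{\gamma/2,\ \kappa^{-C}\},\qquad M_J\le C\log\kappa .
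\]

\emph{Choice of $N_*$.} Let $\eta_j$ be the value of $\eta$ in Lemma~\ref{lem:poly}, and put $\theta_j=a\eta_j/12$. Both are at least $\kappa^{-C}$, so $2^{-\ell}\le\theta_j/2$ if $C_1$ is large enough. With $C$ large, define
\[
K_j=\big\lfloor\min\{C\ell M_{j+1}/M_j,\ 16B^2\}\big\rfloor,\qquad T_0=1,\qquad T_{j+1}=\ell K_jT_j .
\]
Suppose that the solves within a call of $\AM_j$ have relative residual at most $\theta_j$. By Lemmas~\ref{lem:am} and \ref{lem:poly}, that call stops within $K_j$ steps and halves the true residual.

The choice of $B$ gives $J\log\log\kappa=O(\log B)$, so $(C\ell^2)^J\le B^C$. Using the two bounds on $K_j$, we obtain
\begin{equation}\label{eq:T}
T_{j+1}\le16\ell B^2(C\ell^2)^j\frac{M_j}{M_0}\le B^C\frac{M_j}{M_0},\qquad
T_{j+1}\le(16\ell B^2)^{j+1}\le B^C\frac{\lambda_{j+1}^2}{\mu^2}.
\end{equation}
Set
\[
N_*=\max_{j<J}\ T_{j+1}\max\Big\{1,\Big(\frac{12\tau}{\theta_j\lambda_{j+1}}\Big)^2\Big\}
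\le B^C\max_{j<J}\ T_{j+1}\Big(1+\frac1{M_j}+\frac{\tau^2}{\lambda_{j+1}^2}\Big).
\]
By \eqref{eq:T} and $M_j\le C\log\kappa$, we have $N_*\le B^C(1/M_0+\tau^2/\mu^2)$. This gives both stated bounds.

\emph{The run.} We claim that $t_j\le T_j$ at all times, for $1\le j\le J$. As long as this holds, every call of $\Solve_{j+1}$ has $n\ge N_*/T_{j+1}$, so $\tau/\sqrt n\le\theta_j\lambda_{j+1}/12$. The function $\AM_J$ halves the residual because $\lambda_J\ge2L$. Lemmas~\ref{lem:solve} and \ref{lem:am} now apply by downward induction on the level. They show that every completed call of $\Solve_{j+1}$ has relative residual at most $\theta_j$, and that every completed call of $\AM_j$ halves the residual.

Suppose that $t_{j+1}$ is the first counter to exceed its bound. Up to that moment, at most $\ell T_j$ calls of $\AM_j$ have begun. Each of them, including the one in progress, calls $\Solve_{j+1}$ at most $K_j$ times. Thus $t_{j+1}\le T_{j+1}$, a contradiction. Since $T_j\le N$, the run is not aborted, and its output halves the residual.
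\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Suppose that $\|r(x)\|\le\epsilon_i$ at the start of stage $i$, so that $\|x-x_*\|\le\epsilon_i/\mu$. The secant quotient of Section~\ref{sec:restart} has mean $Av$ and variance at most $7\tau^2\|v\|^2$. By (F1), $O(n\log(1/\delta'))$ calls give \eqref{eq:prod} with probability $1-\delta'$. Likewise, $\hat r$ costs $O((1+\sigma^2/\epsilon_i^2+\tau^2/\mu^2)\log(1/\delta'))$ calls.

Assume that all these estimates succeed. If $\|y\|\le2\|\hat r\|/\mu$, the product in \eqref{eq:test} has error at most $\|\hat r\|/16$. An accepted $y$ therefore satisfies $\|\hat r-Ay\|\le\frac58\|\hat r\|$, and
\[
\|r(x+y)\|\le\big(\tfrac58\cdot\tfrac{17}{16}+\tfrac1{16}\big)\epsilon_i\le\epsilon_{i+1}.
\]
Conversely, any $y$ with $\|\hat r-Ay\|\le\|\hat r\|/2$ passes the test. By Lemma~\ref{lem:core}, the stage ends with $N\le2N_*$. It makes at most $\kappa^C$ estimates, and its batch sizes sum to at most $B^C(N_*+\tau^2/\mu^2)$.

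Take $\delta'=\delta/(S\kappa^C)$ and apply a union bound to the first failed estimate. Summing over the stages, with $\sum_{i<S}\epsilon_i^{-2}=O(\epsilon^{-2})$, proves the theorem.
\end{proof}

\subsection{Relationship with GMRES}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rate}}]
(a) Let $g$ be the Green's function of the complement of $\Lambda_\vartheta$ with pole at infinity, extended by zero on $\Lambda_\vartheta$. Up to an additive constant, $g(z)=\int\log|z-x|\,d\omega(x)$ for a probability measure $\omega$ on $\Lambda_\vartheta\subset[\mu/2,\infty)$. The Bernstein--Walsh inequality gives $g(0)\ge(\log2)/K_\vartheta$. Since $g$ is concave and nonnegative on $(-\infty,\mu/2]$,
\[
g(z)\le g(-|z|)\le g(0)(1+2|z|/\mu).
\]
Let $\lambda$ be an eigenvalue nearest to $z$, so that $s=s(z)=|z-\lambda|$. If $s\ge\vartheta\lambda$, the last bound is at most $4g(0)s/(\vartheta\mu)$. Otherwise, $z$ lies in the disc of radius $\vartheta\lambda$ about $\lambda$. On that disc $g\le4g(0)\lambda/\mu$, and $g$ vanishes on its real diameter, so (F3) applies. In both cases $g(z)\le6g(0)s/(\vartheta\mu)$.

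Put $c=\min\{1,(\vartheta\mu)^2/(18g(0)\tau^2)\}$ and $v=c\,(g-g(0)/2)_+$. The inequality $(y-1/2)_+\le y^2/2$ gives $v\le s^2/\tau^2$, which is at most $3Q$ where $s\le\tau$. For any eigenvalue $\lambda$, the function $v(z)-\log(|z-\lambda|/\tau)$ is subharmonic and bounded above on $|z-\lambda|>\tau$. It is at most $1$ on the boundary circle, and hence throughout. Where $s>\tau$ we thus have $v\le1+\log(s/\tau)\le3Q$. Therefore $\gamma\ge v(0)/3=cg(0)/6$, which proves (a).

(b) Fix a small $\beta>0$ and put $\eta=5/\log(1/\beta)<1/2$. Let $n=\lceil4\beta^{-1}\log L\rceil$, and let the eigenvalues of $A$ be the numbers $1,e^{1/n},e^{2/n},\dots$ that do not exceed $L$. Let $u\le Q$ be subharmonic, with $\tau=1$. Put $v=(u-L^{-2})_+$ and $M(t)=\max_{|z|\le t}v(z)$. Then $v=0$ on the union $\mathcal D$ of the closed discs of radius $1/L$ about the eigenvalues.

Let $1\le x\le L/2$. The interval $(x,(1+\beta)x]$ contains $k$ eigenvalues, where $2\log L\le\beta n/2\le k\le n$. They are at least $x/n$ apart. Let $P$ be the average of the Green's functions of the disc $|z-x|<x$ with poles at these points. Then $P(x)\ge\log(1/\beta)$. The term with pole $\lambda$ is at most $\log(2x/|z-\lambda|)$, and the $(i+1)$-th nearest pole to $z$ is at distance at least $ix/(2n)$. Outside the open discs that form $\mathcal D$ we therefore have
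\[
P(z)\le\frac1k\Big(2\log L+\sum_{i=1}^{k}\log\frac{4n}i\Big)\le1+\log\frac{4en}k\le\log\frac1\beta+5 .
\]
The maximum principle gives $v\le M(2x)\big(1-P/(\log(1/\beta)+5)\big)$ on the disc minus $\mathcal D$. Hence $v(x)\le\eta M(2x)$, and this also holds if $x\in\mathcal D$.

Now let $1\le t\le\eta^2L/10$ and $R=4t/\eta^2$. The map $z\mapsto\sqrt{1-z}$ takes the disc $|z-1|<R$, slit along $[1,1+R)$, onto a half-disc. By (F3) and the bound just proved on the slit,
\[
M(t)\le\Big(\eta+\frac4\pi\sqrt{2t/R}\Big)M(2+2R)\le2\eta\,M(10t/\eta^2).
\]
Iterate from $t=1$ and use $M(L)\le\log(3L)$. This gives $u(0)\le L^{-2}+C_\beta L^{-\alpha'}\log(3L)$, where $\alpha'=\log(1/(2\eta))/\log(10/\eta^2)$. Since $\alpha'\to1/2$ as $\beta\to0$, (b) follows.
\end{proof}

To verify \eqref{eq:bands}, multiply the Chebyshev residual polynomials of the enlarged bands in increasing order. Each factor is bounded by $1$ on the earlier bands. If the preceding product has degree $k$, it is at most $(3L/\mu)^k$ on band $i$. A new factor of degree $Ck\sqrt{L_i/\mu_i}\log(3L/\mu)$ therefore suffices.

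\subsection{Nonconvex stochastic optimization}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nonconvex}}]
Define
\[
T=\big\lceil(L_0^2/(\rho\epsilon))^{1/4}\big\rceil,\qquad D=\sqrt{\epsilon/\rho}\,/\,T,\qquad\lambda=T^2\sqrt{\rho\epsilon}.
\]
Then $\lambda\ge L_0$, $\lambda D=T\epsilon$ and $T^4\ge\chi$. We analyze an idealized run in which any failed median-of-means estimate is replaced by the exact value. At logarithmic cost, the actual run agrees with it with probability at least $0.9$.

\emph{The method.} It runs $\lceil D_f\sqrt\rho\,\epsilon^{-3/2}\rceil$ episodes of $T$ steps. An episode starts from the current point $x_0$ with $p_1=0$. Step $k$ estimates $\nabla f(x_{k-1})$ by a vector $\hat g$ with error at most $\sqrt T\epsilon$. Put $b=\lambda p_k-\hat g$ and $H_t=\frac12\nabla^2f(x_{k-1})+tI$. For $t=\lambda,2\lambda,4\lambda,\dots$, compute $y$ with
\begin{equation}\label{eq:sub}
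\|b-H_ty\|\le\eta\|H_t^{-1}b\|,\qquad\eta=\lambda/(4\sqrt T),
\end{equation}
and stop at the first $t$ for which $\|y\|\le9D$. Set $y_k=y$, $\nu_k=t-\lambda$, $w_k=x_{k-1}+y_k/2$ and $x_k=x_{k-1}+y_k$. Let $g_k$ be the average of $\lceil1+\sigma^2/(T\epsilon^2)\rceil$ fresh gradients at $w_k$. Let $p_{k+1}$ be the projection of $p_k'=p_k-(g_k+\nu_ky_k)/\lambda$ onto the ball of radius $D$. The output is the average $\bar w$ of the $w_k$ in a uniformly random episode.

\emph{One step.} Since $H_t\succeq(t/2)I$, \eqref{eq:sub} gives $\|y-H_t^{-1}b\|\le\frac12\|H_t^{-1}b\|$. At the accepted $t$ we thus have $\|H_t^{-1}b\|\le18D$. If $\nu_k>0$, the previous trial failed, so $\|H_{t/2}^{-1}b\|>6D$. As $\|H_{t/2}^{-1}H_t\|\le3$, this implies $\|y_k\|>D$. Consequently $\nu_k\langle y_k,y_k-v\rangle\ge0$ whenever $\|v\|\le D$.

By \eqref{eq:sub} and Taylor's theorem, the vector $e_k=\nabla f(w_k)+ty_k-\lambda p_k$ satisfies
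\[
\|e_k\|\le\sqrt T\epsilon+18\eta D+\rho(9D)^2/8\le17\sqrt T\epsilon .
\]
The noise $\zeta_k=g_k-\nabla f(w_k)$ has conditional mean zero and variance at most $T\epsilon^2$. Also $p_k'-y_k=-(e_k+\zeta_k)/\lambda$. For $\|v\|\le D$ it follows that
\[
\langle g_k,y_k-v\rangle\le\lambda\langle p_k-p_k',y_k-v\rangle\le\frac\lambda2\big(\|p_k-v\|^2-\|p_{k+1}-v\|^2\big)+\frac{\|e_k+\zeta_k\|^2}{2\lambda}.
\]

\emph{One episode.} Sum over $k$, and take $v$ of length $D$ opposite to $\bar g=T^{-1}\sum g_k$. This gives
\[
\E\sum_k\langle g_k,y_k\rangle+TD\,\E\|\bar g\|\le CTD\epsilon .
\]
The midpoint rule gives $f(x_k)-f(x_{k-1})\le\langle\nabla f(w_k),y_k\rangle+\rho\|y_k\|^3/24$, and $\E\langle\zeta_k,y_k\rangle=0$. Taylor expansion about $\bar w$ gives $\E\|\nabla f(\bar w)-\bar g\|\le\frac\rho2(9TD)^2+\epsilon\le C\epsilon$. Hence
\[
\E[f(x_T)-f(x_0)]\le TD\big(C\epsilon-\E\|\nabla f(\bar w)\|\big).
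\]
Summing over the episodes shows that the output has $\E\|\nabla f(\bar w)\|\le C\epsilon$. Markov's inequality and a constant rescaling of $\epsilon$ give the stated accuracy and probability.

\emph{The cost.} A gradient difference over a step of length $h$ estimates $\nabla^2f(x)v$ with bias at most $\rho h\|v\|/2$ and variance at most $2\sigma^2\|v\|^2/h^2$. Taking $h=\eta'/\rho$ and using (F1), a product with error $\eta'\|v\|$ costs $\tilde O(1+\sigma^2\rho^2/\eta'^4)$ calls.

Apply Algorithm~\ref{alg:nsam} to $H_t$, with singular value bounds $t/2$ and $t+L/2$ and with $\tau=t\sqrt\Pi$. Since $\Pi\le\sqrt{L/L_0}$, the number $\kappa$ in \eqref{eq:kappa} is at most $19L/L_0$. The spectrum of $H_t$ lies in $q+1$ bands, whose endpoint ratios are at most $3$ and $L_i/\mu_i$. By Proposition~\ref{prop:rate}(a), \eqref{eq:bands} and Lemma~\ref{lem:core}, the budget $N=\lceil\chi_0\Pi\rceil$ halves the residual, where $\chi_0=(L/L_0)^{o(1)}$. A product with batch size $n\le N$ costs $\tilde O(n(1+\sigma^2\rho^2N/\tau^4))$ calls. With $\chi=\chi_0^2$, one run therefore costs
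\[
\tilde O\big(\chi\Pi+\chi\sigma^2\rho^2/\lambda^4\big)=\tilde O\big(\chi\Pi+\chi\sigma^2/(T^8\epsilon^2)\big).
\]

To reach \eqref{eq:sub}, start from $y=0$ and repeatedly add the output of such a run on an estimate of $b-H_ty$ with error at most $\eta\|y\|/12$. Each estimate costs $\tilde O(1+\sigma^2/(T^6\epsilon^2))$ calls. Let $e=\|b-H_ty\|$. Since $\|y\|\le\|H_t^{-1}b\|+2e/t$, the next value of $e$ is at most
\[
\tfrac12e+\tfrac18\eta\|y\|\le\tfrac9{16}e+\tfrac18\eta\|H_t^{-1}b\| .
\]
Thus $O(\log(\|H_t\|/\eta))$ rounds suffice. The search over $t$ ends once $t\ge\|b\|/(3D)$. The initial gradient has norm at most $\sqrt{2LD_f}$, and each step changes it by at most $9LD$. Both the number of trials and the number of rounds are therefore logarithmic.

Since $\chi\le T^4$, one step costs $\tilde O(\chi\Pi+\sigma^2/(T\epsilon^2))$ calls. Multiplying by the number of steps, which is $O(TD_f\sqrt\rho\,\epsilon^{-3/2})$, completes the proof.
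\end{proof}

\end{document}
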